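# A PROJECTED GRADIENT METHOD WITH M-STATIONARY LIMITS FOR TOTAL-VARIATION BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point spread functions can be calibrated by a bilevel program with a strongly convex, discrete total-variation model in the lower level and a compact convex parameter set. Hintermüller and Wu proved that their hybrid projected gradient method for this program has a Clarke-stationary accumulation point if its multipliers stay bounded. An example shows that this hypothesis cannot be omitted. A different deterministic method, which also uses exact lower-level solutions, is then proposed. For continuously differentiable data, all of its accumulation points satisfy the sharper Mordukhovich stationarity system, with no hypothesis on multipliers and no constraint qualification. For data with locally Lipschitz derivatives, approximate multipliers for all dyadic tolerances down to ε are computed in a number of steps polynomial in 1/ε, the number of pixels and the data bounds. For analytic data and a semialgebraic parameter set, the whole sequence of images and parameters converges. The analysis rests on a piecewise polyhedral model whose error is uniform over the feasible set.

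**1. Introduction.** Variational image restoration depends on quantities that are seldom known in advance, such as regularization weights, noise models, or the point spread function (PSF) of a blur. Bilevel optimization determines them by minimizing a quality criterion over the solutions of the restoration problem; see [4, 13]. For blind deconvolution, this approach was introduced by Hintermüller and Wu [9], with the isotropic total-variation (TV) model in the lower level. They formulated B(ouligand)-, M(ordukhovich)- and C(larke)-stationarity conditions and designed a hybrid projected gradient method. Their main result [9, Theorem 5.9] gives one C-stationary accumulation point, provided that the auxiliary multipliers generated during the run are bounded.

Later work falls roughly into three groups. The first concerns TV and related lower-level problems. De los Reyes and Villacís [5] derive M- and B-type conditions and a nonsmooth trust-region algorithm, and De los Reyes [3] studies a complementarity reformulation. Suonperä and Valkonen [19] analyze a single-loop method built on coderivatives and metric subregularity.

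The second group computes M-stationary points by penalization. Jia, Kanzow, Mehlitz and Wachsmuth [11] use projected gradient steps on a nonconvex set, and pass to the limit under asymptotic regularity in the sense of Mehlitz [15]. Bai, Zeng and Zhang [2] admit an unbounded penalty multiplier, but assume a Mangasarian–Fromovitz-type condition at the limit.

The third group pursues B-stationarity. For scalar complementarity constraints, this is done in [12, 16] through combinatorial linearized subproblems. Greenstein and Hallak [8] show that one random exploration step per iteration makes all accumulation points of a feasible method B-stationary almost surely. Their theorem applies to the present problem, so an almost sure asymptotic guarantee is already available. Their rates, however, are inherited from the underlying method, and their bound for exploration alone is exponential in the dimension.

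In this work we construct a deterministic method for the problem of [9], with the following properties (Theorem 5.9).

- Under the standing assumptions of [9], *every* accumulation point is *M-stationary*. No boundedness of multipliers is assumed.
- This follows from certificates that are computed along the way. If the derivatives of the data are locally Lipschitz, the certificates for all dyadic tolerances down to $\epsilon$ cost polynomially many steps. The exponents are independent of the dimensions, and the constants involve no measure of degeneracy.
- If the data are analytic and the parameter set is semialgebraic, the images and parameters converge with finite length.

To our knowledge, no earlier method for this problem combines these properties. We also show that [9, Theorem 5.9] becomes false when its boundedness hypothesis is deleted (Theorem 6.1). As in [9], lower-level problems are assumed to be solved exactly. We do not claim that our exponents are optimal, and we report no numerical tests.

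There are two new ingredients. The first is a linearization of the TV optimality system in which the TV term contributes an error $O(\Delta^{3/2})$ at radius $\Delta$, uniformly over all feasible points. The second is to certify each iterate at all coarser tolerances as well as the current one. The limit can then be taken at a fixed tolerance, where the multipliers are bounded by construction.

Section 2 fixes the model, and section 3 develops the linearization. Section 4 relates approximate and exact stationarity. The method and its analysis are given in section 5, and the counterexample in section 6.

**2. The bilevel model.** Consider images $u\in\mathbb R^n$ and an observation $z\in\mathbb R^n$. Let $\nabla:\mathbb R^n\to(\mathbb R^2)^n$ be the discrete gradient with homogeneous Dirichlet boundary conditions. In sections 2–5 only its linearity and injectivity matter. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^2$, $\|\cdot\|$ for other Euclidean and operator norms, and $\|s\|_1=\sum_j|s_j|$.

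Let $Q_h\subset\mathbb R^m$ be nonempty, convex and compact, with normal cone $N_{Q_h}$. The blurring operator $h\mapsto K(h)\in\mathbb R^{n\times n}$ and the objective $J$ are continuously differentiable near $Q_h$ and $\mathbb R^n\times Q_h$, respectively. For fixed $\alpha,\mu>0$, the lower-level problem is

$$\min_u\ \frac\mu2\|\nabla u\|^2+\frac12\|K(h)u-z\|^2+\alpha\|\nabla u\|_1.\tag{1}$$

Put $A(h)=\mu\nabla^\top\nabla+K(h)^\top K(h)$ and $F(u,h)=A(h)u-K(h)^\top z$. Choose $\lambda>0$ with $A(h)\succeq\lambda I$ on $Q_h$. The unique solution $u=S(h)$ of (1) is characterized by the existence of $p\in(\mathbb R^2)^n$ satisfying the *state equation*

$$F(u,h)+\alpha\nabla^\top p=0,\qquad |p_j|\le1,\quad\langle p_j,(\nabla u)_j\rangle=|(\nabla u)_j|\quad\forall j.\tag{2}$$

A triplet $x=(u,h,p)$ with $h\in Q_h$ that satisfies (2) is called *feasible*. The variable $p$ need not be unique, and any choice is allowed below. The bilevel problem, in reduced form, is

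$$\min\ \widehat J(h):=J(S(h),h)\quad\text{s.t.}\quad h\in Q_h.\tag{3}$$

Testing (2) with $u$ gives $\|u\|\le R:=\max_{Q_h}\|K(h)^\top z\|/\lambda$. Hence the feasible set is compact. On $\mathcal D=\{\|u\|\le R+1\}\times Q_h$, let $M\ge1$ bound $|J|$, $\|DJ\|$ and $\|DF\|$, and let $\omega$ be a nondecreasing modulus of continuity of both $DJ$ and $DF$. Two further assumptions are used only where stated.

**(L)** $DJ$ and $DK$ are locally Lipschitz. In this case we take $\omega(t)=\ell t$.

**(A)** $J$ and $K$ are real analytic, and $Q_h$ is semialgebraic.

Assumption (A) implies (L), and it holds for the calibration model in [9, section 6.2].

The symbols $C$, $C_0$ and $c$ denote positive constants that depend only on $\alpha,\lambda,\|\nabla\|,M$ and, under (L), on $\ell$. The value of $C$ may change from line to line.

**3. Lower-level problem: Error bound and uniform linearization.** We start with an a posteriori estimate of the usual duality type; cf. [17].

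**Lemma 3.1.** *Let $u\in\mathbb R^n$, $h\in Q_h$, and $|\bar p_j|\le1$ for all $j$. Then*

$$\|u-S(h)\|\le\frac1\lambda\|F(u,h)+\alpha\nabla^\top\bar p\|+\Big(\frac\alpha\lambda\big(\|\nabla u\|_1-\langle\bar p,\nabla u\rangle\big)\Big)^{1/2}.\tag{4}$$

*In particular, $S$ is Lipschitz on $Q_h$ with constant $M/\lambda$.*

*Proof.* Let $(\hat u,h,\hat p)$ be feasible. Then

$$\lambda\|u-\hat u\|^2\le\langle F(u,h)+\alpha\nabla^\top\bar p,u-\hat u\rangle+\alpha\langle\hat p-\bar p,\nabla u\rangle+\alpha\langle\bar p-\hat p,\nabla\hat u\rangle.$$

The last term is nonpositive, and $\langle\hat p,\nabla u\rangle\le\|\nabla u\|_1$. Solving the resulting quadratic inequality gives (4). For the Lipschitz property, take for $(u,\bar p)$ a solution of (2) at another parameter. $\square$

Now fix a feasible point $x$ and a radius $0<\Delta\le1/4$. For each pixel $j$ define

$$r_j=|(\nabla u)_j|,\qquad\nu_j=\frac{p_j}{|p_j|},\qquad\Pi_j=I-\nu_j\nu_j^\top,\qquad\kappa_j=\begin{cases}r_j&\text{if }r_j>2\Delta,\\0&\text{otherwise,}\end{cases}$$

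with $\nu_j=(1,0)$ if $p_j=0$. Note that $(\nabla u)_j=r_j\nu_j$. We replace the graph of $\partial|\cdot|$ by

$$\Gamma_j=\big\{(a\nu_j+\kappa_j\theta,\ b\nu_j+\theta):\ \theta\perp\nu_j,\ a\ge0,\ b\le1,\ a(1-b)=0\big\}.\tag{5}$$

This set contains $((\nabla u)_j,p_j)$. It is a union of two half-planes, so projections onto it are explicit. The next lemma shows that its points have a duality gap of third order.

**Lemma 3.2.** *Let $(s,p')\in\Gamma_j$ satisfy $|s-(\nabla u)_j|\le\Delta$ and $|p'-p_j|\le\Delta$. Put $\bar p=p'/\max(1,|p'|)$. Then*

$$|\bar p-p'|\le\tfrac12|p'-p_j|^2,\qquad|s|-\langle\bar p,s\rangle\le3\Delta|p'-p_j|^2.$$

*Proof.* In the coordinates of (5) we have $|\theta|\le|p'-p_j|$, $|a-r_j|\le\Delta$ and $|b|\le1$. Thus $|p'|\le1+|\theta|^2/2$, which gives the first inequality.

If $a=0$, then $r_j\le\Delta$, so $\kappa_j=0$ and $s=0$. Suppose $a>0$. Then $b=1$, $|\bar p|=1$, $|s|\ge a$, $\langle\bar p,s\rangle\ge0$, and $s-ap'=(\kappa_j-a)\theta$. Therefore

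$$|s|-\langle\bar p,s\rangle=\frac{\operatorname{dist}(s,\mathbb Rp')^2}{|s|+\langle\bar p,s\rangle}\le\frac{(a-\kappa_j)^2}{a}\,|\theta|^2.$$

If $r_j\le2\Delta$, the last fraction equals $a\le3\Delta$. Otherwise $a>\Delta$ and $|a-\kappa_j|\le\Delta$, so it is at most $\Delta$. $\square$

Let $Y=Y(x,\Delta)$ be the closed set of increments $y=(\delta u,\delta h,\delta s,\delta p)$ such that

$$h+\delta h\in Q_h,\qquad((\nabla u)_j+\delta s_j,\ p_j+\delta p_j)\in\Gamma_j\quad\forall j.$$

With all derivatives taken at $(u,h)$, set $g=(D_uJ^\top,D_hJ^\top,0,0)$ and

$$\begin{aligned}Ly&=\big(D_uF\,\delta u+D_hF\,\delta h+\alpha\nabla^\top\delta p,\ \ \alpha(\nabla\delta u-\delta s)\big),\\ \psi(y)&=\langle g,y\rangle+\frac\rho2\|Ly\|^2,\qquad\rho=n\Delta^{-9/2}.\end{aligned}\tag{6}$$

Observe that $0\in Y$, $\|g\|\le M$ and $\alpha\le\|L\|\le C$.

**Theorem 3.3** (Uniform upper model). *For every feasible $x$, every $0<\Delta\le1/4$, and every $y\in Y(x,\Delta)$ with $\|y\|\le\Delta$,*

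$$\|u+\delta u-S(h+\delta h)\|\le C\big(\|Ly\|+n^{1/4}\|Ly\|^{1/2}+\Delta\omega(\Delta)+\Delta^{3/2}\big),\tag{7}$$

$$\widehat J(h+\delta h)-\widehat J(h)\le\psi(y)+C_0\Delta\big(\sqrt\Delta+\omega(\Delta)\big).\tag{8}$$

*Proof.* Write $(u',h',s',p')=(u,h,\nabla u,p)+y$, and define $\bar p$ pixelwise as in Lemma 3.2. Then $\|\bar p-p'\|\le\Delta^2/2$. Taylor's formula and (2) give

$$\|F(u',h')+\alpha\nabla^\top\bar p\|\le\|Ly\|+\Delta\omega(\Delta)+\tfrac\alpha2\|\nabla\|\Delta^2.$$

The function $s\mapsto|s|-\langle\bar p_j,s\rangle$ is 2-Lipschitz, so Lemma 3.2 also yields

$$\|\nabla u'\|_1-\langle\bar p,\nabla u'\rangle\le3\Delta^3+2\|\nabla u'-s'\|_1\le3\Delta^3+\frac{2\sqrt n}{\alpha}\|Ly\|.$$

Now (7) follows from (4). Furthermore,

$$\widehat J(h')\le J(u',h')+M\|u'-S(h')\|\le\widehat J(h)+\langle g,y\rangle+\Delta\omega(\Delta)+M\|u'-S(h')\|.$$

We insert (7) and use Young's inequality in the forms

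$$C\|Ly\|\le\frac\rho4\|Ly\|^2+\frac{C^2}\rho,\qquad Cn^{1/4}\|Ly\|^{1/2}\le\frac\rho4\|Ly\|^2+\frac34C^{4/3}\Delta^{3/2}.$$

Since $1/\rho\le\Delta^{3/2}$, this proves (8). $\square$

**4. Exact and approximate stationarity conditions.** For a feasible $x$ and $0\le\Delta\le1/4$, partition the pixels into

$$\mathcal A_\Delta(x)=\{j:r_j>2\Delta\},\qquad\mathcal I_\Delta(x)=\{j:|p_j|<1-2\Delta\},$$

and the remaining set $\mathcal B_\Delta(x)$. Thus $\mathcal B_0(x)$ is the biactive set. Let $\mathcal N_\Delta(x)$ consist of all pairs $(w,q)\in(\mathbb R^2)^n\times(\mathbb R^2)^n$ with

$$\begin{cases}r_jw_j=\Pi_jq_j,&j\in\mathcal A_\Delta(x),\\ q_j=0,&j\in\mathcal I_\Delta(x),\\ \Pi_jq_j=0,\ \ (\langle w_j,\nu_j\rangle,\langle q_j,\nu_j\rangle)\in\mathcal M,&j\in\mathcal B_\Delta(x),\end{cases}\tag{9}$$

where $\mathcal M=\{(t_1,t_2):t_1t_2=0\}\cup(-\infty,0]^2$. This set is a finite union of polyhedral cones, and $\langle w,q\rangle\ge0$ on it.

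**Definition 4.1** (Stationarity). A feasible point $x$ is *M-stationary* if, for some $(v,w)$,

$$\begin{cases}D_uJ^\top+D_uF^\top v+\alpha\nabla^\top w=0,\\0\in D_hJ^\top+D_hF^\top v+N_{Q_h}(h),\\(w,\nabla v)\in\mathcal N_0(x).\end{cases}\tag{10}$$

It is *C-stationary* if this holds with $\mathcal M$ replaced by the larger set $\{t_1t_2\ge0\}$. It is *B-stationary* if $\widehat J'(h;\delta h)\ge0$ for all $\delta h\in Q_h-h$.

The first two notions are the explicit pixelwise systems (18)–(19) and (20)–(21) of [9]. We do not use their interpretation through abstract normal cones.

**Definition 4.2** (Approximate multiplier). A pair $(v,w)$ is an *$(\epsilon,\Delta)$-multiplier* at a feasible point $x$ if there exist $h'\in Q_h$ with $\|h'-h\|\le\Delta$, $\eta\in N_{Q_h}(h')$, and $(\bar w,q)\in\mathcal N_\Delta(x)$ such that

$$\big\|\big(D_uJ^\top+D_uF^\top v+\alpha\nabla^\top w,\ \ D_hJ^\top+D_hF^\top v+\eta,\ \ \alpha(\bar w-w),\ \ \alpha(\nabla v-q)\big)\big\|\le\epsilon.\tag{11}$$

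For $\epsilon=\Delta=0$ this is (10). The link with the model of section 3 is as follows.

**Lemma 4.3.** *Let $0<\Delta\le1/4$, and let $y\in Y(x,\Delta)$ with $\|y\|\le\Delta$. Every regular normal to $Y$ at $y$ has the form $(0,\eta,w,-q)$ with $\eta\in N_{Q_h}(h+\delta h)$ and $(w,q)\in\mathcal N_\Delta(x)$.*

*Proof.* Since $Y$ is a product, it suffices to consider a regular normal $(w_j,-q_j)$ to $\Gamma_j$ at the point with coordinates $(a,b,\theta)$. Varying $\theta$ gives $\kappa_j\Pi_jw_j=\Pi_jq_j$. If $a>0$, varying $a$ gives $\langle w_j,\nu_j\rangle=0$. If $b<1$, varying $b$ gives $\langle q_j,\nu_j\rangle=0$. If $(a,b)=(0,1)$, one-sided variations show that both inner products are nonpositive.

On $\mathcal A_\Delta$ we have $a>0$ and $\kappa_j=r_j$. On $\mathcal I_\Delta$ we have $b<1$ and $\kappa_j=0$. On $\mathcal B_\Delta$ we have $\kappa_j=0$. In each case (9) follows. $\square$

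Approximate multipliers with vanishing tolerance do not by themselves make a limit point stationary; see Remark 6.2. They do if each tolerance is retained along the sequence with its own bound.

**Theorem 4.4** (Consistency). *Let $x^k\to x^*$ be feasible points. Let $\epsilon_i\to0$ and $\Delta_i\to0$, with $0<\Delta_i\le1/4$. Suppose that for every $i$ there is $W_i<\infty$ such that, for all large $k$, the point $x^k$ has an $(\epsilon_i,\Delta_i)$-multiplier of norm at most $W_i$. Then $x^*$ is M-stationary. The sequence $\{W_i\}$ may be unbounded.*

*Proof.* We take the two limits in turn.

*Step 1: $k\to\infty$.* Fix $i$ so large that $2\Delta_i$ is smaller than every positive number among $r_j^*$ and $1-|p_j^*|$, $1\le j\le n$. Since $\Delta_i>0$, for large $k$ the partition of the pixels at $(x^k,\Delta_i)$ equals the partition at $(x^*,0)$. Moreover $r_j^k\to r_j^*$ for all $j$, and $\nu_j^k\to\nu_j^*$ for $j\notin\mathcal I_0(x^*)$.

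By (11) and the bound $W_i$, all quantities in Definition 4.2 are bounded in $k$. The set $\mathcal M$ and the graph of $N_{Q_h}$ are closed. Passing to a subsequence, we obtain $v^i$, $w^i$, $\bar h^i\in Q_h$, $\eta^i\in N_{Q_h}(\bar h^i)$ and $(\bar w^i,q^i)\in\mathcal N_0(x^*)$ which satisfy $\|\bar h^i-h^*\|\le\Delta_i$ and (11) at $x^*$ with $\epsilon=\epsilon_i$.

*Step 2: $i\to\infty$.* All derivatives are now taken at $x^*$. Along a subsequence, the pairs $(\bar w^i,q^i)$ lie in one polyhedral cone $P\subset\mathcal N_0(x^*)$. Define

$$\Lambda(v,w,q)=(D_uF^\top v+\alpha\nabla^\top w,\ \nabla v-q).$$

Then $\Lambda(v^i,\bar w^i,q^i)\to(-D_uJ^\top,0)$. Linear images of polyhedra are closed, so the polyhedron

$$\Sigma=\{(v,w,q)\in\mathbb R^n\times P:\ \Lambda(v,w,q)=(-D_uJ^\top,0)\}$$

is nonempty. By Hoffman's lemma [10], the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the residual. Hence $\operatorname{dist}((v^i,\bar w^i,q^i),\Sigma)\to0$.

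On $\Sigma$ we have

$$\lambda\|v\|^2\le\langle v,D_uF^\top v\rangle+\alpha\langle w,q\rangle=-D_uJ\,v\le M\|v\|.$$

The projection of $\Sigma$ onto the $v$-component is therefore a bounded polyhedron, and so it is compact. Along a further subsequence $v^i\to v^*$, where $(v^*,w^*,\nabla v^*)\in\Sigma$ for some $w^*$. This gives the first and third lines of (10). Finally, $\eta^i\to-D_hJ^\top-D_hF^\top v^*$ and $\bar h^i\to h^*$, which gives the second line. $\square$

Polyhedrality of a linearized problem is a known route to M-stationarity of local minimizers; see [7]. Step 2 uses it for approximate multipliers.

**5. Multiscale projected gradient method.** The method has two subroutines. The model step produces either a trial step or an approximate multiplier. The smoothing step is needed only for convergence of the whole sequence.

5.1. **Projected gradient steps on the model.** As in [11], the coupling equations are penalized and the nonconvex set is handled by projection. We write $P_Y$ for the possibly set-valued projection onto $Y$. Ties are broken by any fixed rule.

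**Algorithm 5.1** (Model step).
**Require:** a feasible $x$, $0<\epsilon\le1/2$, $0<\Delta\le1/4$.

1. Set $y^0:=0$, $l:=0$ and $\tau:=(2\rho\|L\|^2+16\|g\|/\Delta)^{-1}$.
2. Compute $y^{l+1}\in P_Y[y^l-\tau D\psi(y^l)^\top]$.
3. If $\psi(y^{l+1})\le-\epsilon\Delta/8$, return the *trial step* $y^{l+1}$.
4. If $\|y^{l+1}-y^l\|\le\tau\epsilon$, return the *pair* $(v,w):=\rho Ly^l$.
5. Set $l:=l+1$ and go to step 2.

**Lemma 5.2.** *Algorithm 5.1 stops after at most $Cn\Delta^{-7/2}/\epsilon$ iterations. A returned trial step satisfies $\|y\|\le\Delta$. A returned pair is an $(\epsilon,\Delta)$-multiplier at $x$ of norm at most $\sqrt{Mn}\,\Delta^{-7/4}$.*

*Proof.* Put $d_l=\|y^{l+1}-y^l\|$. Comparing $y^{l+1}$ with $y^l\in Y$ in the projection gives $D\psi(y^l)(y^{l+1}-y^l)\le-d_l^2/(2\tau)$. Since $\rho\|L\|^2\le1/(2\tau)$,

$$\psi(y^{l+1})\le\psi(y^l)-\frac{d_l^2}{4\tau}.\tag{12}$$

Suppose iteration $l$ is reached. Neither stopping test was met earlier, so

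$$\max\Big\{\frac\epsilon4\|y^l\|,\ \frac{l\tau\epsilon^2}4\Big\}\le-\psi(y^l)<\frac{\epsilon\Delta}8.$$

Hence $\|y^l\|\le\Delta/2$ and $l\le\Delta/(2\tau\epsilon)$, which gives the iteration bound.

From (12) and $\psi(y^l)\le0$ we get

$$\frac{d_l^2}{4\tau}\le-\langle g,y^{l+1}\rangle\le\|g\|\Big(\frac\Delta2+d_l\Big).$$

If $d_l>\Delta/2$, this would imply $d_l\le8\tau\|g\|\le\Delta/2$. Thus $d_l\le\Delta/2$ and $\|y^{l+1}\|\le\Delta$.

Now suppose the algorithm stops in step 4. The vector $\xi=(y^l-y^{l+1})/\tau-D\psi(y^l)^\top$ is a proximal normal to $Y$ at $y^{l+1}$, and hence a regular normal [18, Example 6.16]. By Lemma 4.3, $\xi=(0,\eta,\alpha\bar w,-\alpha q)$ with $\eta,\bar w,q$ as in Definition 4.2. Since

$$D\psi(y^l)^\top=\big(D_uJ^\top+D_uF^\top v+\alpha\nabla^\top w,\ D_hJ^\top+D_hF^\top v,\ -\alpha w,\ \alpha\nabla v\big),$$

the inequality $\|D\psi(y^l)^\top+\xi\|=d_l/\tau\le\epsilon$ is exactly (11). Finally, $\psi(y^l)\le0$ implies $\|(v,w)\|^2\le2\rho\|g\|\|y^l\|\le Mn\Delta^{-7/2}$. $\square$

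5.2. **Smoothing.** We use the convex $C^2$ function employed in [9, 13],

$$\varphi_\gamma(s)=\begin{cases}\frac3{4\gamma}|s|^2-\frac1{8\gamma^3}|s|^4,&|s|<\gamma,\\|s|-\frac{3\gamma}8,&|s|\ge\gamma.\end{cases}$$

Let $u^\gamma(h)$ be the unique solution of

$$F(u,h)+\alpha\nabla^\top\varphi_\gamma'(\nabla u)=0,\tag{13}$$

where $\varphi'_\gamma$ acts pixelwise. Testing with $u$ gives $\|u^\gamma(h)\|\le R$. We couple the smoothing parameter to the tolerance by $\gamma=\epsilon^3$ and put $f_\epsilon(h)=J(u^{\epsilon^3}(h),h)$.

By the implicit function theorem, $f_\epsilon(h)$ is $C^1$ jointly in $h$ and $\epsilon>0$. Its derivative in $h$ is

$$Df_\epsilon=D_hJ-D_uJ\,(A+\alpha\nabla^\top H\nabla)^{-1}D_hF,\qquad H=\varphi_\gamma''(\nabla u^\gamma)\succeq0.\tag{14}$$

**Lemma 5.3.** *For $0<\epsilon\le1/2$, the following bounds hold on $Q_h$:*

$$\|Df_\epsilon\|\le C,\qquad|\partial_\epsilon f_\epsilon|\le C\sqrt{n\epsilon},\qquad|f_\epsilon-\widehat J|\le C\sqrt n\,\epsilon^{3/2}.$$

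*Under (L), $Df_\epsilon$ is Lipschitz on $Q_h$ with constant $C\epsilon^{-6}$.*

*Proof.* The inverse in (14) has norm at most $1/\lambda$. This gives the first bound, and it shows that $u^\gamma$ is $(M/\lambda)$-Lipschitz in $h$. The Hessian $\varphi_1''$ is globally Lipschitz, so $\varphi_\gamma''$ is Lipschitz with constant $C\gamma^{-2}$. The last assertion then follows from (14).

Write $s=\nabla u^\gamma$ and $\dot u=\partial_\gamma u^\gamma$. Since $\varphi_\gamma'(s)=\varphi_1'(s/\gamma)$, differentiation of (13) yields

$$(A+\alpha\nabla^\top H\nabla)\dot u=\frac\alpha\gamma\nabla^\top Hs.$$

A direct computation gives $\langle H_js_j,s_j\rangle=\frac3{2\gamma}|s_j|^2\max(0,1-|s_j|^2/\gamma^2)\le\gamma$. Testing with $\dot u$ and applying Young's inequality to the form $H$, we find

$$\lambda\|\dot u\|^2\le\frac\alpha{4\gamma^2}\langle Hs,s\rangle\le\frac{\alpha n}{4\gamma}.$$

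The second bound follows from the chain rule. Apply Lemma 3.1 with $\bar p=\varphi_\gamma'(s)$, for which $\|s\|_1-\langle\bar p,s\rangle\le n\gamma$. It shows that $u^\gamma(h)\to S(h)$ as $\gamma\to0$. Integrating the second bound now gives the third. $\square$

**Algorithm 5.4** (Smoothing step).
**Require:** $h\in Q_h$, $0<\epsilon\le1/2$.

1. Find the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $h^+=P_{Q_h}[h-tDf_\epsilon(h)^\top]$ and $d=\|h^+-h\|$ satisfy
$$f_\epsilon(h^+)\le f_\epsilon(h)-\frac{d^2}t+\frac{\epsilon d}2,\qquad\|Df_\epsilon(h^+)-Df_\epsilon(h)\|\le\epsilon.$$
2. If $d\le t\epsilon$, return $h^+$. Otherwise set $h:=h^+$ and go to step 1.

**Lemma 5.5.** *Algorithm 5.4 terminates. Its input $h$ and output $\widetilde h$ satisfy*

$$\operatorname{dist}\big(-Df_\epsilon(\widetilde h)^\top,N_{Q_h}(\widetilde h)\big)\le2\epsilon,\tag{15}$$

$$\frac\epsilon2\|\widetilde h-h\|\le f_\epsilon(h)-f_\epsilon(\widetilde h)+\epsilon^2.\tag{16}$$

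*Under (L), it evaluates $(f_\epsilon,Df_\epsilon)$ at most $C\epsilon^{-9}\log(1/\epsilon)$ times.*

*Proof.* The projection satisfies $Df_\epsilon(h)(h^+-h)\le-d^2/t$ and $d\le Ct$. Let $\omega_\epsilon$ be a modulus of continuity of $Df_\epsilon$ on $Q_h$. Both tests in step 1 hold once $\omega_\epsilon(Ct)\le\epsilon/2$. The accepted step sizes are therefore bounded away from zero, and under (L) they are at least $\epsilon^7/C$.

Every nonfinal step decreases $f_\epsilon$ by at least $\epsilon d/2>t\epsilon^2/2$. Since $|f_\epsilon|\le M$, termination and the evaluation bound follow. In the final step $d\le\epsilon$, so $f_\epsilon(h^+)\le f_\epsilon(h)-\epsilon d/2+\epsilon^2$. Summing over all steps gives (16). Lastly, $(h-h^+)/t-Df_\epsilon(h)^\top\in N_{Q_h}(h^+)$, and at the final step this gives (15). $\square$

The next lemma is a Łojasiewicz-type estimate. Its proof by curve selection, and its use for bounding path lengths, follow the approach of [14, 1].

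We call a set or function *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact semialgebraic sets, and it is closed under first-order definitions. We use three standard facts; see [6].

- A definable family of nonempty sets has a definable selection.
- Over a sufficiently small interval $(0,\epsilon_0)$, a bounded definable subset of $\mathbb R^2$ is a finite union of graphs of definable functions and of open bands between two such functions.
- Near $0^+$, a bounded definable function of $\epsilon$ is a convergent power series in $\epsilon^{1/e}$ for some integer $e\ge1$.

**Lemma 5.6.** *Under (A), there exist a finite set $V\subset\mathbb R$ and $\vartheta\in(0,\frac12]$ such that*

$$\operatorname{dist}(\widehat J(\widetilde h),V)=O(\epsilon^{1+\vartheta})\quad\text{as }\epsilon\to0^+,$$

*uniformly over all $\widetilde h\in Q_h$ satisfying (15).*

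*Proof.* By (13) and (14), $f_\epsilon(h)$ and $Df_\epsilon(h)$ are definable in $(h,\epsilon)$. Hence the bounded set

$$T=\{(\epsilon,f_\epsilon(\widetilde h)):\ 0<\epsilon\le\tfrac12,\ \widetilde h\in Q_h\text{ satisfies (15)}\}$$

is definable.

Let $\phi$ be a definable function whose graph lies in $T$ near $0^+$. Select a definable curve $h(\epsilon)\in Q_h$ that satisfies (15) and $\phi(\epsilon)=f_\epsilon(h(\epsilon))$. For small $\epsilon$ this curve is differentiable, and $\|h'(\epsilon)\|=O(\epsilon^{\vartheta-1})$ for some $\vartheta\in(0,\frac12]$. Since the curve stays in $Q_h$, its derivative is orthogonal to $N_{Q_h}(h(\epsilon))$. By (15) and Lemma 5.3,

$$|\phi'(\epsilon)|\le2\epsilon\|h'(\epsilon)\|+C\sqrt{n\epsilon}=O(\epsilon^\vartheta).$$

Consequently

$$\phi(\epsilon)=\phi(0^+)+O(\epsilon^{1+\vartheta}).\tag{17}$$

Now decompose $T$ into graphs and bands. Each graph satisfies (17). Consider a band between $\phi_1<\phi_2$. It contains the graphs of $(2\phi_1+\phi_2)/3$ and $(\phi_1+2\phi_2)/3$. Taking linear combinations, we see that $\phi_1$ and $\phi_2$ satisfy (17) as well. If $\phi_1(0^+)<a<\phi_2(0^+)$ for some $a$, the band would contain the graph of $\epsilon\mapsto a+\epsilon$ near $0^+$, contrary to (17). Thus $\phi_1(0^+)=\phi_2(0^+)$.

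Let $V$ be the set of the finitely many limits, and take the smallest of the finitely many exponents. Lemma 5.3 allows us to replace $f_\epsilon$ by $\widehat J$. $\square$

5.3. **The method and its convergence.** Put $\epsilon_i=2^{-i}$. Each tolerance $\epsilon_i$ has its own trust-region radius $\Delta_i$. Stage $k$ ends when a single feasible point has been certified for all of $\epsilon_1,\dots,\epsilon_k$.

**Algorithm 5.7** (Multiscale projected gradient method).
**Require:** $h^0\in Q_h$.

1. Set $\Delta_i:=\epsilon_i^2$ for $i\ge1$, and $k:=1$.
2. Let $\widetilde h^k$ be the output of Algorithm 5.4 for $(h^{k-1},\epsilon_k)$.
3. Solve (2) at $\widetilde h^k$ to obtain a feasible point $x=(u,h,p)$. Set $i:=1$.
4. Run Algorithm 5.1 with $(x,\epsilon_i,\Delta_i)$.
5. If it returns a pair, store it for level $i$ and set $i:=i+1$. Go to step 4 if $i\le k$, and to step 7 otherwise.
6. If it returns a trial step, solve (2) at $h+\delta h$ to obtain $x^+$. If
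$$\widehat J(h+\delta h)\le\widehat J(h)-\epsilon_i\Delta_i/16,\tag{18}$$
set $x:=x^+$ and $i:=1$. Otherwise set $\Delta_i:=\Delta_i/2$. Go to step 4.
7. Set $x^k=(u^k,h^k,p^k):=x$ and $k:=k+1$. Go to step 2.

**Lemma 5.8.** *Each $\Delta_i$ is halved only finitely often, and thus reaches a final value $\Delta_i^\infty>0$. Every stage terminates. Under (L), one has $c\epsilon_i^2\le\Delta_i\le\epsilon_i^2$ throughout.*

*Proof.* A trial step satisfies $\|y\|\le\Delta_i$ and $\psi(y)\le-\epsilon_i\Delta_i/8$. By (8), it can violate (18) only if

$$16C_0\big(\sqrt{\Delta_i}+\omega(\Delta_i)\big)>\epsilon_i.$$

This inequality does not involve $x$, and it fails for small $\Delta_i$. Under (L) it implies $\sqrt{\Delta_i}>\epsilon_i/(16C_0(1+\ell))$. Both assertions on the radii follow.

In stage $k$, each accepted step decreases the bounded function $\widehat J$ by at least $\min_{i\le k}\epsilon_i\Delta_i^\infty/16$. So the stage has finitely many accepted and rejected steps, and it terminates. $\square$

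We can now state the main result.

**Theorem 5.9.** *In the setting of section 2, let $\{x^k\}$ be generated by Algorithm 5.7 from any $h^0\in Q_h$.*

*(i) The sequence is bounded, and every accumulation point is feasible and M-stationary.*

*(ii) Assume (L). For each $i\le k$, the pair stored for level $i$ at the end of stage $k$ is an $(\epsilon_i,\Delta_i)$-multiplier at $x^k$. Here $c\epsilon_i^2\le\Delta_i\le\epsilon_i^2$, and the pair has norm at most $C\sqrt n\,\epsilon_i^{-7/2}$. With $\epsilon=\epsilon_k$, the first $k$ stages together require at most*

- *$C\epsilon^{-3}$ solutions of the state equation (2),*
- *$Cn\epsilon^{-11}$ iterations of Algorithm 5.1, and*
- *$C\epsilon^{-9}\log(1/\epsilon)$ evaluations of a smoothed objective and its gradient.*

*(iii) Assume (A). Then $(u^k,h^k)$ converges to a point $(u^*,h^*)$, and $\sum_k\|(u^{k+1},h^{k+1})-(u^k,h^k)\|<\infty$. For some problem-dependent $\vartheta>0$,*

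$$\|u^k-u^*\|+\|h^k-h^*\|=O(\epsilon_k^\vartheta).$$

*The triplet $(u^*,h^*,p^*)$ is M-stationary for every accumulation point $p^*$ of $\{p^k\}$.*

*Proof.* (i) The feasible set is compact. Fix $i$. For all large $k$, the radius at level $i$ equals $\Delta_i^\infty$ throughout stage $k$. The level is reset whenever $x$ changes, so all pairs held at the end of a stage belong to $x^k$. By Lemma 5.2, $x^k$ has an $(\epsilon_i,\Delta_i^\infty)$-multiplier of norm at most $W_i=\sqrt{Mn}\,(\Delta_i^\infty)^{-7/4}$. Theorem 4.4 now applies to every convergent subsequence.

(ii) The statements on the multipliers follow from Lemmas 5.2 and 5.8. In stage $k$, each accepted step decreases $\widehat J$ by at least $c\epsilon_k^3/16$. Since $|\widehat J|\le M$, there are at most $C\epsilon_k^{-3}$ accepted steps. There are at most $k\log_2(1/c)$ rejected ones. So the stage solves (2) at most $C\epsilon_k^{-3}$ times.

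After each such solution, Algorithm 5.1 is called at most once per level before the next solution or the end of the stage. These calls take at most $\sum_{i\le k}Cn\epsilon_i^{-8}\le Cn\epsilon_k^{-8}$ iterations. Lemma 5.5 bounds the cost of step 2. Summing the geometrically growing bounds over the stages gives the three counts.

(iii) Put $J_k=\widehat J(\widetilde h^k)$. Each accepted step in stage $k$ decreases $\widehat J$ by at least $\epsilon_k\|\delta h\|/16$. Hence

$$\frac{\epsilon_k}{16}\|h^k-\widetilde h^k\|\le J_k-\widehat J(h^k).$$

By (16) and Lemma 5.3,

$$\frac{\epsilon_k}4\|\widetilde h^{k+1}-h^k\|\le\widehat J(h^k)-J_{k+1}+O(\epsilon_k^{3/2}).$$

Adding these inequalities gives

$$\frac{\epsilon_k}{16}\big(\|h^k-\widetilde h^k\|+\|\widetilde h^{k+1}-h^k\|\big)\le J_k-J_{k+1}+O(\epsilon_k^{3/2}).\tag{19}$$

Thus the bounded sequence $\{J_k\}$ has summable increases, and it converges to some $J^*$. Each $\widetilde h^k$ satisfies (15), so Lemma 5.6 gives $\operatorname{dist}(J_k,V)=O(\epsilon_k^{1+\vartheta})$. As $V$ is finite, we have $J^*\in V$ and $|J_k-J^*|=O(\epsilon_k^{1+\vartheta})$.

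By (19), $\|h^k-\widetilde h^k\|+\|\widetilde h^{k+1}-h^k\|=O(2^{-k\vartheta})$. Summation yields finite length and the stated rate for $\{h^k\}$. Both carry over to $u^k=S(h^k)$ by Lemma 3.1. The last assertion follows from (i). $\square$

**Remark 5.10.** The proofs of (i) and (ii) use step 2 only to count its cost. That step may therefore be skipped, or replaced by finitely many iterations of any method with iterates in $Q_h$, such as Algorithm 5.5 or 6.2 of [9]. Assertion (i), the multiplier bounds and the first two counts in (ii) remain valid.

If the model is minimized globally, in the spirit of [12, 16], the same analysis also gives B-stationarity. One such minimization takes up to $2^{|\mathcal B_{\Delta_i}(x)|}$ convex programs, so no polynomial bound on the total work is claimed for this variant.

**Corollary 5.11** (B-stationarity). *Modify step 4 as follows. First minimize $\psi$ globally over $\{y\in Y:\|y\|\le\Delta_i\}$. If the minimum is at most $-\epsilon_i\Delta_i/8$, use a minimizer as the trial step. Otherwise run Algorithm 5.1. Then Theorem 5.9 remains valid, apart from the additional cost of these minimizations, and every accumulation point is also B-stationary.*

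*Proof.* Trial steps still satisfy $\|y\|\le\Delta_i$ and $\psi(y)\le-\epsilon_i\Delta_i/8$, so the preceding proofs are unchanged. Let $x^k\to x^*$ along a subsequence, and let $\delta h\in Q_h-h^*$. With all data taken at $x^*$, minimize the strongly convex quadratic

$$\frac12\langle A\delta u,\delta u\rangle+\langle D_hF\delta h,\delta u\rangle+\frac\alpha2\sum_{j\in\mathcal A_0}\frac{|\Pi_j(\nabla\delta u)_j|^2}{r_j}$$

subject to $(\nabla\delta u)_j=0$ on $\mathcal I_0$ and $(\nabla\delta u)_j\in\mathbb R_+\nu_j$ on $\mathcal B_0$. The constraints are linear. The KKT conditions therefore provide $\delta p$ such that $y=(\delta u,\delta h,\nabla\delta u,\delta p)$ satisfies $Ly=0$ and

$$r_j\delta p_j=\Pi_j(\nabla\delta u)_j\ \text{ on }\mathcal A_0,\qquad\langle\delta p_j,\nu_j\rangle\le0=\langle\delta p_j,(\nabla\delta u)_j\rangle\ \text{ on }\mathcal B_0.$$

After scaling we may assume $\|y\|\le1/2$. Then $\Delta y\in Y(x^*,\Delta)$ for all small $\Delta$. By (7), $S'(h^*;\delta h)=\delta u$, and hence $\widehat J'(h^*;\delta h)=\langle g,y\rangle$.

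Fix a large $i$ and let $\Delta=\Delta_i^\infty$. We construct $y^k\in Y(x^k,\Delta)$ with $y^k\to\Delta y$. Keep the increment $\Delta\delta u$ and the target parameter $h^*+\Delta\delta h$. For $j\in\mathcal I_0(x^*)$, keep the target point $(0,p_j^*+\Delta\delta p_j)$. For the other pixels, keep the coordinates $a,b$ in (5) and replace $\theta$ by $\Pi_j^k\theta$. Convergence holds because $\nu_j^k\to\nu_j^*$ and $\kappa_j^k\to\kappa_j^*$ at those pixels.

For large $k$ we have $\|y^k\|\le\Delta$. Since no trial step was found at $x^k$, the model at $x^k$ has value greater than $-\epsilon_i\Delta/8$ at $y^k$. Letting $k\to\infty$ gives $\langle g,y\rangle\ge-\epsilon_i/8$. Now let $i\to\infty$. $\square$

**6. An example with three pixels.** We finally show that the boundedness hypothesis cannot be removed from [9, Theorem 5.9] without changing the algorithm.

We recall the relevant part of [9, Algorithm 5.5], with zero stopping tolerances. It takes projected gradient steps on $\widehat J$, using Armijo backtracking with parameter $\sigma_J\in(0,1)$ from an initial step size $\bar\tau$. It turns to smoothing only if the biactive set is nonempty, the objective has increased, or the step size falls below a threshold $\underline\tau<\bar\tau$.

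Consider a $3\times1$ image with forward differences and zero boundary values,

$$(\nabla u)_j=(u_{j+1}-u_j,\ -u_j),\qquad j=1,2,3,\quad u_4=0.$$

Let $\alpha=1$, let $\mu>0$ be arbitrary, and let $Q_h=[0,1]^2$. Put

$$p_1^*=p_3^*=-\tfrac1{\sqrt2}(1,1),\qquad p_2^*=(1,0),\qquad z=\nabla^\top p^*=\big(\sqrt2,\ -1-\tfrac1{\sqrt2},\ 1+\sqrt2\big).$$

With the shift $E(u_1,u_2,u_3)=(0,u_1,u_2)$, define

$$K(h)^\top=I+\frac{h_1}{z_1}E+\Big(\frac{h_2}{z_1}-\frac{z_2h_1}{z_1^2}\Big)E^2.$$

Then $K(h)$ is a convolution with a nonnegative, unnormalized kernel, and $K(h)^\top z=z+(0,h_1,h_2)$. The objective is of tracking type,

$$J(u,h)=\frac12\|u+e_1\|^2+\frac\sigma2(h_2-1)^2,$$

where $e_j$ denotes the $j$th unit vector.

**Theorem 6.1.** *There exists $\sigma>0$ with the following property. Let $\bar\tau\le(1-\sigma_J)/3$, and start [9, Algorithm 5.5] at $(t_1,0)$ with $t_1>0$ sufficiently small. Then its iterates converge to $(u,h)=(0,0)$, and this point is not C-stationary for any dual variable.*

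*Proof.* *Step 1: the lower-level solution near the axis $h_2=0$.* For $u_1,u_3>0$, the objective in (1) equals, up to a constant,

$$\frac12\langle A(h)u,u\rangle-h_1u_2-h_2u_3+u_1\chi_1(u_2/u_1)+u_3\chi_2(u_2/u_3).$$

Here, with $b=\sqrt2/4$,

$$\begin{aligned}\chi_1(\xi)&=\sqrt{2-2\xi+\xi^2}-\sqrt2+\xi/\sqrt2=\tfrac b2\xi^2+O(\xi^3),\\ \chi_2(\xi)&=\sqrt{1-2\xi+2\xi^2}-1+\xi=\tfrac12\xi^2+O(\xi^3).\end{aligned}$$

Substitute $h=(t,t^2\beta)$ and $u=(t^2U_1,t^3U_2,t^2U_3)$, and divide by $t^4$. For $U_1,U_3>0$ the result $\Phi(U;t,\beta)$ extends analytically to $t=0$, with

$$\Phi(U;0,\beta)=\frac{a_1}2U_1^2+\frac{a_3}2U_3^2+\frac{U_2^2}2\Big(\frac b{U_1}+\frac1{U_3}\Big)-U_2-\beta U_3.$$

We have used that $A(0)_{11}=a_1:=1+2\mu$, $A(0)_{33}=a_3:=1+3\mu$ and $A(0)_{13}=0$. Minimization in $U_2$ gives $U_2=U_1U_3/(U_1+bU_3)$ and leaves

$$\Psi(U_1,U_3)=\frac{a_1}2U_1^2+\frac{a_3}2U_3^2-\frac{U_1U_3}{2(U_1+bU_3)}-\beta U_3.$$

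For $\beta=0$, this function extends continuously to the closed quadrant and is coercive there. It is nonnegative on the boundary and negative on the diagonal near the origin. So it has an interior minimizer, which yields a critical point $U^0$ of $\Phi(\cdot\,;0,0)$ with positive entries. Stationarity gives

$$a_1U_1^0=\frac{b(U_3^0)^2}{2(U_1^0+bU_3^0)^2}<\frac1{2b}=\sqrt2.$$

The Hessian

$$D^2\Psi=\begin{bmatrix}a_1&0\\0&a_3\end{bmatrix}+\frac b{(U_1+bU_3)^3}\begin{bmatrix}U_3^2&-U_1U_3\\-U_1U_3&U_1^2\end{bmatrix}$$

is positive definite, with negative off-diagonal entries. At $U^0$ it is the Schur complement of the positive entry $\partial_{U_2}^2\Phi$ in $D_U^2\Phi$. The implicit function theorem therefore gives an analytic branch of critical points $U(t,\beta)$ through $U^0$. We define

$$2\sigma:=\partial_\beta U_1(0,0)=\big((D^2\Psi)^{-1}\big)_{12}>0.$$

For small $t>0$ and small $|\beta|$, convexity of (1) shows that this branch represents $S(t,t^2\beta)$. All three vectors $(\nabla u)_j$ are nonzero there, so the biactive set is empty and $\widehat J$ is smooth.

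*Step 2: the iterates.* The function $\phi(t)=\widehat J(t,0)$ extends analytically to $t=0$, and

$$\phi(t)=\frac{1+\sigma}2+U_1^0t^2+O(t^3),\qquad\partial_{h_2}\widehat J(t,0)=2\sigma-\sigma+O(t).$$

Since $0<2U_1^0<3$, we can choose $t_1$ so that $0<\phi''(t)<3$ and $\partial_{h_2}\widehat J(t,0)>0$ on $(0,t_1]$. The projected gradient step of size $\bar\tau$ then maps $(t,0)$ to $(t^+,0)$, where $t^+=t-\bar\tau\phi'(t)\in(0,t)$. It passes the Armijo test because

$$\phi(t^+)\le\phi(t)-\bar\tau\big(1-\tfrac32\bar\tau\big)\phi'(t)^2\le\phi(t)-\sigma_J\bar\tau\phi'(t)^2.$$

Hence the algorithm takes only such steps, and it neither smooths nor stops. Since $\phi'>0$ on $(0,t_1]$, the iterates satisfy $h^k\to0$ and $u^k\to S(0)=0$.

*Step 3: the limit.* At $(u,h)=(0,0)$, feasibility means $\nabla^\top p=z$ and $|p_j|\le1$. The first and third components of this equation read

$$\langle p_1,(-1,-1)\rangle=\sqrt2,\qquad\langle p_2,(1,0)\rangle+\langle p_3,(-1,-1)\rangle=1+\sqrt2.$$

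They force $p=p^*$, so all pixels are biactive.

Suppose $(v,w)$ satisfies the C-stationarity system. Then $\Pi_2(\nabla v)_2=0$, that is, $v_2=0$. It follows that $\nabla(v_3e_3)=(0,(\nabla v)_2,(\nabla v)_3)$. Testing the adjoint equation $e_1+A(0)v+\nabla^\top w=0$ with $v_3e_3$ gives

$$a_3v_3^2+\langle w_2,(\nabla v)_2\rangle+\langle w_3,(\nabla v)_3\rangle=0.$$

All three terms are nonnegative, so $v_3=0$. Thus $D_hF^\top v=-(v_2,v_3)=0$. The second line of (10) becomes $0\in(0,-\sigma)+(-\infty,0]^2$, which is false. $\square$

**Remark 6.2.** At each iterate $(t_k,0)$ of this example, the solution of the adjoint equation is a $(\phi'(t_k),0)$-multiplier, and $\phi'(t_k)\to0$. So one approximate multiplier per iterate does not imply even C-stationarity of the limit. This is why Algorithm 5.7 retains the coarser tolerances. The example satisfies (A), so by Theorem 5.9 the images and parameters generated by Algorithm 5.7 converge to an M-stationary point from every starting value.
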